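# Timely Multi-Process Estimation Over Erasure Channels: Joint Scheduling and Sampling With Second-Order Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared sensor tracks $K$ independent Ornstein-Uhlenbeck processes under a sampling frequency constraint $f_{\max}$. Samples have i.i.d. service times with mean $1/\mu$ and finite third moment, and are erased with probability $\epsilon$. Banawan, Arafa and Seddik treated exponential service with one waiting time per cycle, under Maximum-Age-First (MAF) scheduling with erasure feedback and Round-Robin (RR) scheduling without it. We allow all causal signal-independent policies, with any schedule. We bound the minimum sum mean square error (MSE) from below by an explicit water-filling value, and give two simple policies that attain this value up to an explicit remainder.

We then show that no policy improves on this remainder by more than a constant factor when the service law has unbounded support and the system is *regular*. Regularity means that $K\ge2$ processes have volatilities comparable to some $\sigma$, that the water-filling rates refresh each within a bounded multiple of its correlation time, and that the load $\rho=\min\{f_{\max}/\mu,1\}$ is bounded away from zero. For exponential service, the optimal remainder in such systems has order
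$$\frac{\sigma^2}{\mu(1-\epsilon)}\min\Big\{K,\frac1{(1-\rho)^2}\Big\}\ \text{ with feedback},\qquad \frac{\sigma^2}{\mu}\min\Big\{K,\frac{1-\epsilon}{(1-\rho)^2}\Big\}\ \text{ without},$$
uniformly in $K$, $\epsilon$ and $\rho$. We also show that MAF and RR can lose a factor arbitrarily close to $K$ in sum MSE.

## 1. Introduction

A sensor that serves several random processes must decide which one to sample next, and when. If these decisions ignore the signal values, the MSE of an Ornstein-Uhlenbeck (OU) process is an increasing function of its age of information (AoI) [2]. This function differs from one process to another, so the two decisions interact.

For one process, threshold sampling is optimal over a reliable channel [2] and over an erasure channel with feedback [3]. For several sources with a common age penalty and no erasures, MAF scheduling is optimal and the sampler is found by dynamic programming [4]. Less is known for unequal sources. Reference [5] derives a Whittle index policy for Gauss-Markov processes without erasures; the asymptotic optimality it recalls for such policies requires a growing number of channels. Constant-factor guarantees for weighted linear age in slotted time appear in [6]. Reference [7] treats weighted linear age with random service and no feedback, and gives near-optimal cyclic schedules for two sources and heuristics for more.

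The closest work is that of Banawan, Arafa and Seddik [1], whose model we use. Their Theorems 1 and 2 give threshold waiting policies under four restrictions: service is exponential, the schedule is MAF or RR, the sensor waits once per cycle, and the wait depends only on the previous cycle's total service time.

In this paper we remove all four restrictions, assuming that service times have a finite third moment. Our results hold with and without feedback.

1. We determine the region of achievable MSE vectors up to an explicit additive remainder, for all process parameters (Theorem 1).
2. We prove a converse that charges every policy for the randomness of the channel (Theorem 2).
3. For regular systems with unbounded service support, the two remainders agree up to constants (Theorem 3). The relative error of the better of our two policies is then $O(1/K)$, and $O(1/K^2)$ at any fixed load below one.
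4. MAF and RR can lose a factor arbitrarily close to $K$. Under the assumptions of Theorem 3, with identical processes and a fixed load below one, waiting once per cycle multiplies the remainder by at least order $K$ (Theorem 4).

We know of no earlier matching second-order bounds for this problem. We do not identify an exactly optimal policy, and our constants are not sharp. Our converse also shows that the optimal value stated in [1] is not always attainable (Remark 4).

Several tools come from earlier work. With feedback, our rate allocation has the form used for web crawling by Cho and Garcia-Molina [8]; see also [9]. Geometrically weighted multi-step gaps describe the age without feedback in [7]. Ordering tasks by randomly shifted arithmetic progressions is the interleaving idea of Kleinberg and Immorlica [10]. Lemma 4 adapts the classical comparison between the M/G/1 queue and queues with more regular arrivals [11]. The scale $K(1-\rho)^2$ appears in Newell's study of uncontrolled queues with superposed arrivals [12].

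## 2. System Model

The $K$ processes are independent and stationary, with $dX^{[k]}_t=-\theta_kX^{[k]}_t\,dt+\sigma_k\,dB^{[k]}_t$ and $\theta_k,\sigma_k>0$. The $n$th sample is taken from process $k_n$ at time $S_n\in[0,\infty]$ and occupies the server for a time $Y_n$. The $Y_n$ are i.i.d. and positive, with mean $1/\mu$ and finite third moment. Each sample is erased with probability $\epsilon\in[0,1)$. Service times, erasures and processes are mutually independent. As in [1], samples are taken only when the server is idle, so $S_{n+1}\ge S_n+Y_n$.

A *policy* chooses $(S_n,k_n)$ from $Y_1,\dots,Y_{n-1}$ and independent private randomness. With feedback, it may also use the first $n-1$ erasure outcomes. Put
$$a_k=2\theta_k,\qquad c_k=\frac{\sigma_k^2}{a_k},\qquad \phi_k=\mathbb E[e^{-a_kY}],\qquad b_k=\frac{\sigma_k^2\phi_k}{a_k^2}.$$

Let $\mathtt{AoI}^{[k]}(t)$ be the time since the latest delivered sample of process $k$ was taken, with all ages zero at time $0$. By [2], the average MSE over a horizon $H$ is
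$$\mathtt{mse}^{[k]}_H=\frac1H\,\mathbb E\int_0^H c_k\big(1-e^{-a_k\mathtt{AoI}^{[k]}(t)}\big)dt .$$
Write $\overline{\mathtt{mse}}^{[k]}=\limsup_{H\to\infty}\mathtt{mse}^{[k]}_H$. A policy is *feasible* if $\limsup_{H\to\infty}\mathbb E[\#\{n:S_n\le H\}]/H\le f_{\max}$. For the threshold policies of [1], these time averages equal the per-epoch averages defined there. Our goal is to characterize
$$\beta^*=\inf_{\text{feasible policies}}\ \sum_{k=1}^K\overline{\mathtt{mse}}^{[k]}.$$

## 3. Causal Policies: Problem Re-Formulation

### 3.1 A Common Description With and Without Feedback

Let $f=\min\{f_{\max},\mu\}$ and $\rho=f/\mu$. The following definitions let us treat both settings at once.

| | With feedback | Without feedback |
|---|---|---|
| *Marked* sample | an unerased sample | any sample |
| *Job* | back-to-back samples of one process until one is unerased | one sample |
| $\eta$ | $0$ | $\epsilon$ |
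| Mean $\bar J$ of the job duration $J$ | $1/(\mu(1-\epsilon))$ | $1/\mu$ |
| $R=\rho/\bar J$ | $(1-\epsilon)f$ | $f$ |

A general policy need not be organized in jobs. For exponential service, $J$ is exponential in both settings. For $j\ge1$ let $q_j=(1-\eta)^2\eta^{j-1}$, with $0^0=1$. Then
$$\sum_jq_j=1-\eta,\quad\sum_jjq_j=1,\quad\sum_jj^2q_j=\frac{1+\eta}{1-\eta},\quad\sum_jj^3q_j=\frac{1+4\eta+\eta^2}{(1-\eta)^2}.\tag{1}$$

Let $t^{[k]}_i$ be the sampling instant of the $i$th marked sample of process $k$. Set it to $\infty$ if there is none, and to $0$ for $i\le0$. Let $n_k$ count the marked samples of process $k$ taken by time $H$, and let $\hat r_k=\mathbb E[n_k]/H$. The truncated $j$-step gaps
$$\Gamma^{[k]}_{i,j}=\min\{t^{[k]}_i,H\}-\min\{t^{[k]}_{i-j},H\}$$
vanish for $i>n_k+j$, and they telescope:
$$\sum_{i=1}^{n_k+j}\Gamma^{[k]}_{i,j}=jH.\tag{2}$$
In the proofs, asymptotic notation refers to $H\to\infty$ with the system fixed. We drop $k$ when only one process is involved.

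**Lemma 1.** *Every feasible policy satisfies $\sum_k\hat r_k\le R+o(1)$ and*
$$\mathtt{mse}^{[k]}_H=c_k-\frac{b_k}H\sum_{j\ge1}q_j\,\mathbb E\sum_{i\ge1}\big(1-e^{-a_k\Gamma^{[k]}_{i,j}}\big)+O(1/H).\tag{3}$$

**Proof.** By feasibility and the elementary renewal theorem, the mean number of samples by time $H$ is at most $fH+o(H)$. A sample's erasure is independent of its sampling instant, which gives the first claim.

Let $s_1<s_2<\cdots$ be the sampling instants in $[0,H]$ of the unerased samples of process $k$, with service times $y_i$. Put $s_0=0$ and $g_i=1-e^{-a(s_i-s_{i-1})}$. Deliveries occur in order, so the sum
$$e^{-at}+\sum_ig_ie^{-a(t-s_i)}\mathbf 1\{t\ge s_i+y_i\}$$
telescopes. It equals $e^{-a\mathtt{AoI}(t)}$ for $t\le H$, and is at most $e^{-a(t-H)}$ afterwards. Integrating over $[0,\infty)$ gives
$$\Big|\int_0^He^{-a\mathtt{AoI}(t)}dt-\frac1a\sum_ig_ie^{-ay_i}\Big|\le\frac1a .$$
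Each $Y_n$ is independent of the past, of $(S_n,k_n)$, and of its own erasure. Hence $\mathtt{mse}_H=c-(b/H)\,\mathbb E\sum_ig_i+O(1/H)$. Moreover,
$$\mathbb E\sum_ig_i=\sum_jq_j\,\mathbb E\sum_{i=1}^{n_k}\big(1-e^{-a\Gamma_{i,j}}\big).$$
With feedback this holds because $s_i=t_i$. Without feedback, the erasures are independent of all the decisions. Sample $i$ is then unerased, with sample $i-j$ as its unerased predecessor, with probability $q_j$. The terms with $j\ge i$ together cover the case of no predecessor.

Adding the indices $n_k<i\le n_k+j$ changes the right side by at most $\sum_jjq_j=1$. ∎

### 3.2 Separating Rates From Timing Errors

Gaps exactly equal to $j/r$ in (3) would give the value
$$m_k(r)=c_k-b_kr\sum_jq_j\big(1-e^{-ja_k/r}\big)=c_k-b_kr\,\frac{(1-\eta)(1-e^{-a_k/r})}{1-\eta e^{-a_k/r}},\tag{4}$$
with $m_k(0)=c_k$. Define
$$\chi(y)=1-(1+y)e^{-y},\qquad\psi(x)=\sum_jq_j\chi(jx),\qquad\omega(y)=e^{-y}-1+y.$$
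The function $\psi$ increases strictly from $0$ to $1-\eta$, and $m_k'(r)=-b_k\psi(a_k/r)$. Thus $m_k$ is decreasing and strictly convex, with $m_k'(0)=-(1-\eta)b_k$. We will also use
$$\omega(y)\ge\frac{y^2}{2+|y|}.\tag{5}$$
For $y\ge0$ this is equivalent to $\tanh(y/2)\le y/2$. For $y<0$ it follows from $\omega(y)\ge y^2/2$.

**Lemma 2.** *For every feasible policy and every $r=1/T>0$,*
$$\mathtt{mse}^{[k]}_H=m_k(r)+m_k'(r)(\hat r_k-r)+P_k(r)+O(1/H),\tag{6}$$
*uniformly in $r$, where*
$$P_k(r)=\frac{b_k}H\sum_jq_je^{-ja_kT}\,\mathbb E\sum_{i=1}^{n_k+j}\omega\big(a_k(\Gamma^{[k]}_{i,j}-jT)\big)\ge0 .$$
*For $r=0$, (6) holds with "$\ge$" and $P_k(0)=0$.*

**Proof.** For every $x$,
$$1-e^{-ax}=\chi(jaT)+axe^{-jaT}-e^{-jaT}\omega\big(a(x-jT)\big).$$
Substitute $x=\Gamma_{i,j}$, sum over $i\le n_k+j$, and use (2) and (3). Since $0\le\chi\le1$,
$$\mathtt{mse}_H=c-b\hat r\psi(aT)-ab\sum_jjq_je^{-jaT}+P(r)+O(1/H).$$
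The same identity at $x=jT$ gives $m(r)=c-br\psi(aT)-ab\sum_jjq_je^{-jaT}$. Subtracting proves (6). For $r=0$, bound each nonzero summand in (3) by $1$. ∎

## 4. Sampling Rates and Minimum Sum MSE Characterization

Let $\mathcal R=\{\mathbf r\ge0:\sum_kr_k=R\}$. Given $\mathbf r\in\mathcal R$, assign to each process with $r_k>0$ a clock of period $T_k=1/r_k$. It ticks at the times $U_k+iT_k$, $i\ge0$, where the $U_k$ are independent and uniform on $[0,T_k)$. Each tick requests one job for its process. Both of our policies run these jobs in the order of their ticks.

- The **paced policy** starts at time $0$ and waits $1/R-\bar J\ge0$ after each job.
- The **clock policy**, defined for $\rho<1$, starts each job at its tick or at the end of the previous job, whichever is later.

In both policies every sample is fresh when it enters service. Let $\gamma=\mathbb E[J^3]/\bar J^3$.

**Theorem 1.** *The following hold with or without feedback.*

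*(a) For every feasible policy there is $\mathbf r\in\mathcal R$ with $\overline{\mathtt{mse}}^{[k]}\ge m_k(r_k)$ for all $k$.*

*(b) For every $\mathbf r\in\mathcal R$, both policies are feasible, and for all $k$,*
$$\overline{\mathtt{mse}}^{[k]}-m_k(r_k)\le\begin{cases}\dfrac{\sigma_k^2}2\Big(R\operatorname{Var}J+\dfrac1R\Big)&\text{(paced policy)},\\[3mm]\dfrac{2\gamma(1-\eta)\sigma_k^2r_k\bar J^2}{(1-\rho)^2}&\text{(clock policy, }\rho<1).\end{cases}\tag{7}$$
*For exponential service, $\gamma$ may be replaced by $1$.*

*(c) The value $\beta^\circ=\min_{\mathbf r\in\mathcal R}\sum_km_k(r_k)$ is attained only at*
$$r_k^*=\begin{cases}a_k/\psi^{-1}(\nu/b_k),&\nu<(1-\eta)b_k,\\0,&\text{otherwise},\end{cases}\tag{8}$$
*where $\nu>0$ is the unique solution of $\sum_kr_k^*=R$. The difference $\beta^*-\beta^\circ$ is nonnegative, and is at most the sum over $k$ of either bound in (7) at $\mathbf r^*$.*

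Part (b) needs two lemmas. The first converts timing errors into MSE.

**Lemma 3.** *Suppose that under a feasible policy the marked instants of process $k$ have finite second moments, that $\mathbb E|t_i-iT|/i\to0$, and that for each $j$,*
$$\limsup_{n\to\infty}\frac1n\sum_{i=j+1}^n\mathbb E(t_i-t_{i-j}-jT)^2\le v_j.$$
*Then $\overline{\mathtt{mse}}^{[k]}\le m_k(1/T)+\frac{\sigma_k^2}{2T}\sum_jq_jv_j$.*

**Proof.** Fix $j$. Let $n=\lfloor H/T\rfloor$ and $\tilde\Gamma_i=t_i-t_{i-j}\ge\Gamma_{i,j}$. On $[0,\infty)$, the first two derivatives of $1-e^{-ax}$ are bounded in absolute value by $a$ and $a^2$. Therefore
$$1-e^{-a\Gamma_{i,j}}\ge1-e^{-jaT}+ae^{-jaT}(\tilde\Gamma_i-jT)-\frac{a^2}2(\tilde\Gamma_i-jT)^2-a(\tilde\Gamma_i-\Gamma_{i,j}).$$
The two linear terms telescope:
$$\sum_{i=1}^n(\tilde\Gamma_i-jT)=\sum_{i=n-j+1}^n(t_i-nT),\qquad\sum_{i=1}^n(\tilde\Gamma_i-\Gamma_{i,j})=\sum_{i=n-j+1}^n(t_i-H)^+ .$$
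Both have mean $o(H)$. Hence
$$\liminf_{H\to\infty}\frac1H\,\mathbb E\sum_{i\ge1}\big(1-e^{-a\Gamma_{i,j}}\big)\ge\frac1T\Big(1-e^{-jaT}-\frac{a^2v_j}2\Big).$$
Apply Fatou's lemma to the sum over $j$ in (3), and use $ba^2\le\sigma^2$. ∎

**Lemma 4.** *Under the clock policy, the time from the $i$th tick of any clock to the end of its job has second moment at most $\Lambda=2\gamma\bar J^2/(1-\rho)^2$, for every $i$. For exponential service, $\gamma$ may be replaced by $1$.*

**Proof.** The tick order is independent of the channel, so the ticks carry i.i.d. job durations. Extend the clocks and their jobs to negative times, and let
$$V(t)=\sup_{s\ge0}\big\{\text{total duration of the jobs with ticks in }[t-s,t)\ -\ s\big\}.$$
This is the stationary workload of a first-come first-served queue, and it is finite because $\rho<1$. Ticks almost surely do not coincide. The actual queue starts empty, so a job with its tick at $t$ waits at most $V(t)$.

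Let $W_k$ have the law of $V(0)$ when $U_k=0$. The other clocks are stationary and independent of clock $k$. Thus, given $U_k$, the workload at each tick of clock $k$ has the law of $W_k$. Moving the past ticks $-T_k,-2T_k,\dots$ forward by $U_k$ keeps them negative and cannot decrease $V(0)$. Hence $W_k\le_{\rm st}V$, where $V=V(0)$.

Fix $x\ge0$ and $y>0$, and let $g(v)=\min\{(v-x)^+,y\}$. By stationarity, the mean continuous decrease of $g(V(t))$ over $[0,1)$ equals the mean of its upward jumps:
$$\mathbb P(x<V<x+y)=\sum_kr_k\,\mathbb E\big[g(W_k+J)-g(W_k)\big].$$
Let $J_e$ be independent of $V$, with density $\mathbb P(J>u)/\bar J$. Monotone convergence as $y\to\infty$ gives
$$\mathbb P(V>x)=\sum_kr_k\,\mathbb E\int_0^J\mathbf 1\{W_k+u>x\}\,du\le\rho\,\mathbb P(V+J_e>x).$$
So $V$ is stochastically below a variable that equals $V+J_e$ with probability $\rho$ and $0$ otherwise. Iterate this comparison, noting that $\rho^n\to0$. It follows that $V$ is stochastically below a sum of $G$ independent copies of $J_e$, where $\mathbb P(G=n)=(1-\rho)\rho^n$ for $n\ge0$.

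Both $\mathbb E[J_e^2]=\gamma\bar J^2/3$ and $\mathbb E[J^2]$ are at most $\gamma\bar J^2$. Minkowski's inequality, conditionally on $G$, yields
$$\mathbb E(W_k+J)^2\le\gamma\bar J^2\,\mathbb E(G+1)^2=\gamma\bar J^2\frac{1+\rho}{(1-\rho)^2}\le\Lambda .$$
For exponential $J$, the sum of the $G+1$ terms is exponential with mean $\bar J/(1-\rho)$, which gives the last claim. ∎

**Proof of Theorem 1.** (a) Taking $r=\hat r_k$ in Lemma 2 gives $\mathtt{mse}^{[k]}_H\ge m_k(\hat r_k)-O(1/H)$. Along some sequence of horizons, $\hat{\mathbf r}$ converges to a vector whose sum is at most $R$. Since each $m_k$ is continuous and decreasing, we may enlarge this limit to a point of $\mathcal R$.

(b) A job contains $(1-\eta)/(1-\epsilon)=f/R$ samples on average, independently of its start time. Under the clock policy, the mean number of ticks by time $H$ is $RH$. Under the paced policy, job starts form a renewal process with mean spacing $1/R$. Both policies are therefore feasible. A process with $r_k=0$ has MSE $m_k(0)$, so assume $r_k>0$.

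Under the clock policy, $t_i=U_k+(i-1)T_k+\delta_i$, where $\delta_i\ge0$ and $\mathbb E\delta_i^2\le\Lambda$ by Lemma 4. Since $(\delta_i-\delta_{i-j})^2\le\delta_i^2+\delta_{i-j}^2$, Lemma 3 applies with $v_j=2\Lambda$. By (1), this gives the second bound in (7).

For the paced policy, fix $i>j$. Let $M$ count all ticks in the half-open interval from tick $i-j$ to tick $i$ of clock $k$. Given $U_k$, the clocks contribute independent counts. The count of clock $l$ has mean $jT_kr_l$ and takes at most two adjacent integer values, so its variance is at most its mean. Thus $\mathbb EM=jT_kR$ and $\operatorname{Var}M\le jT_kR$.

Within a job, the time before its marked sample is independent of that sample's service time. The gap $t_i-t_{i-j}$ consists of the second part of one job, $M-1$ whole jobs, the first part of another job, and $M$ waits. Given the ticks, it therefore has the law of a sum of $M$ independent copies of $J+1/R-\bar J$. Its mean is $jT_k$, and its variance is
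$$\mathbb E[M]\operatorname{Var}J+\frac{\operatorname{Var}M}{R^2}\le jT_k\Big(R\operatorname{Var}J+\frac1R\Big)=:v_j .$$
A bounded number of jobs precede $t_1$, so $\mathbb Et_1^2<\infty$. The choice $j=i-1$ now shows that $\mathbb E|t_i-iT_k|/i\to0$. Lemma 3 and $\sum_jjq_j=1$ give the first bound in (7).

(c) The objective is strictly convex. Its optimality conditions are
$$m_k'(r_k^*)=-\nu\ \text{ if }r_k^*>0,\qquad m_k'(0)\ge-\nu\ \text{ if }r_k^*=0,\tag{9}$$
which is (8). As $\nu$ grows, the sum of the rates in (8) decreases continuously from $\infty$ to $0$, strictly while it is positive. So $\nu$ is unique. The bounds on $\beta^*$ follow from (a) and (b). ∎

**Remark 1.** Parts (a) and (b) hold process by process. They therefore bound the optimum from both sides for any nondecreasing penalty of the MSE vector, and not only for the sum.

**Remark 2.** The periods $T_k$ play the role of thresholds, and $\nu$ can be found by bisection. With feedback, a larger $\epsilon$ lowers $R$ and leaves $m_k$ unchanged, so every period grows. In either setting, adding a process cannot lower $\nu$ and so cannot shorten any period.

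## 5. The Cost of Channel Randomness: A Matching Converse

From now on $T_k=1/r_k^*$ and $\mathcal K=\{k:r_k^*>0\}$. Let
$$T_{\min}=\min_{k\in\mathcal K}T_k,\qquad\xi=\max_{k\in\mathcal K}a_kT_k,\qquad w=\min_{k\in\mathcal K}\sigma_k^2\phi_k .$$
For i.i.d. copies $J_1,J_2,\dots$ of $J$, define
$$N(L)=\#\{i\ge0:J_1+\dots+J_i<L\},\qquad h(L)=\mathbb E\big(RL-N(L)\big)^+ .$$
Thus $h(L)$ is the mean amount by which a fully busy server falls short of rate $R$ in a window of length $L$.

**Theorem 2.** *For every system, with or without feedback,*
$$\beta^*\ge\beta^\circ+\frac w{12R}\sum_{j\ge1}q_je^{-2j\xi}h_j^2,\qquad\text{where }h_j=\sup_{0<L\le jT_{\min}}h(L).$$

The idea is that the samples falling due in a short window are known when the window opens, whereas the server's speed inside it is not.

**Proof.** Fix a feasible policy. Sum (6) at $\mathbf r^*$, and use (9) and $\sum_k\hat r_k\le R+o(1)$. This gives
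$$\sum_k\mathtt{mse}^{[k]}_H\ge\beta^\circ+\sum_{k\in\mathcal K}P_k(r_k^*)-o(1).\tag{10}$$

Fix $j$ and $0<L\le jT_{\min}$. Consider the pairs $(k,i)$ with $k\in\mathcal K$ and $1\le i\le n_k+j$. Give each pair the *due time* $t^{[k]}_{i-j}+jT_k$ and the *actual time* $\min\{t^{[k]}_i,H\}$. The actual time minus the due time is $u_{k,i}=\Gamma^{[k]}_{i,j}-jT_k$. Put
$$\tilde r=\frac1H\,\mathbb E[\text{number of pairs}],\qquad\Delta=\frac1H\,\mathbb E\sum_{k,i}|u_{k,i}| .$$
By (2), $\sum_iu_{k,i}=jT_k\big(Hr_k^*-(n_k+j)\big)$. Hence
$$|\tilde r-R|\le\frac\Delta{jT_{\min}}\le\frac\Delta L.\tag{11}$$

*Step 1: a single window.* For $0\le t<H-L$, let $D(t)$ and $A(t)$ count the pairs whose due time and actual time, respectively, lie in $(t,t+L]$. A pair counted by $D(t)$ has $t^{[k]}_{i-j}\le t+L-jT_k\le t$. So $D(t)$ is determined by the marked samples taken up to time $t$. Since $t+L<H$, the count $A(t)$ is at most the number of marked samples taken in $(t,t+L]$.

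Let $n(t)$ be the first marked index with $S_{n(t)}>t$, where $S_{n(t)}=\infty$ is allowed. The event $\{n(t)=n\}$, and the value of $D(t)$ on it, depend only on the private randomness, $Y_1,\dots,Y_{n-1}$, and the first $n$ erasure outcomes.

Split the service times from index $n(t)$ onward into blocks, starting a new block at each marked index. The block sums are i.i.d. copies of $J$, independent of $D(t)$. Whatever the policy does, consecutive marked sampling instants are separated by at least the corresponding block sum. Thus the number of marked samples in $(t,t+L]$ is at most a copy of $N(L)$ that is independent of $D(t)$.

The function $\Phi(x)=\mathbb E(x-N(L))^+$ is convex, nondecreasing and $1$-Lipschitz. By Jensen's inequality,
$$\mathbb E\big(D(t)-A(t)\big)^+\ge\Phi\big(\mathbb ED(t)\big).\tag{12}$$

*Step 2: averaging over windows.* A given pair is counted by $D(t)$ but not by $A(t)$ on a set of times of length at most $|u_{k,i}|$. Therefore
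$$\Delta\ge\frac1H\int_0^{H-L}\mathbb E\big(D(t)-A(t)\big)^+dt .\tag{13}$$
Every due time is at least $L$. So each pair due by time $H-L$ contributes exactly $L$ to $\int_0^{H-L}D(t)\,dt$. For large $H$, the remaining due times come from marked samples in a final interval of fixed length. Their mean number is $O(1)$ by the counting bound of Step 1. With (11), we obtain
$$\frac1{H-L}\int_0^{H-L}\mathbb ED(t)\,dt\ge\tilde rL-o(1)\ge RL-\Delta-o(1).$$
Combine this with (12), (13) and Jensen's inequality in $t$. The result is $\Delta\ge(1-L/H)\big(h(L)-\Delta-o(1)\big)$. Since $\Delta$ does not depend on $L$,
$$\liminf_{H\to\infty}\Delta\ge h_j/2.\tag{14}$$

*Step 3: from timing errors to MSE.* Write $\sum_{k\in\mathcal K}P_k(r^*_k)=\sum_jq_j\Pi_j$, collecting the terms with the same $j$. We use (5) and $a_k\le\xi/T_{\min}$, then the Cauchy-Schwarz inequality, and then (11):
$$\Pi_j\ge\frac{we^{-j\xi}}H\,\mathbb E\sum_{k,i}\frac{u_{k,i}^2}{2+\xi|u_{k,i}|/T_{\min}}\ge\frac{we^{-j\xi}\Delta^2}{2\tilde r+\xi\Delta/T_{\min}}\ge\frac{we^{-j\xi}\Delta^2}{2R+(2+j\xi)\Delta/(jT_{\min})}.$$
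The last expression increases with $\Delta$. Since $h_j\le jRT_{\min}$, its denominator at $\Delta=h_j/2$ is at most $R(3+j\xi/2)\le3Re^{j\xi}$. By (14),
$$\liminf_{H\to\infty}\Pi_j\ge\frac{we^{-2j\xi}h_j^2}{12R}.$$
Fatou's lemma in (10) completes the proof. ∎

We next show that the two bounds match. For $\kappa\ge1$, call a system **$\kappa$-regular** if $K\ge2$, $\rho\ge1/\kappa$, and there is $\sigma>0$ such that every $k$ satisfies
$$r_k^*>0,\qquad\sigma^2\le\sigma_k^2\le\kappa\sigma^2,\qquad\frac{2\theta_kT_k}{1-\eta}\le\kappa .$$
Here $T_k/(1-\eta)$ is the mean time between deliveries of process $k$ at its allocated rate. Remark 3 gives sufficient conditions in terms of the system parameters alone.

**Theorem 3.** *Suppose that the system is $\kappa$-regular and that $J$ has unbounded support. Let*
$$Q=\min\Big\{K,\frac{1-\eta}{(1-\rho)^2}\Big\},$$
*with $Q=K$ when $\rho=1$. There are constants $c,C>0$, depending only on $\kappa$ and the law of $J/\bar J$, such that*
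$$\beta^\circ+c\,\sigma^2\bar JQ\ \le\ \beta^*\ \le\ \beta^\circ+C\,\sigma^2\bar JQ .$$
*The better of the paced and clock policies at $\mathbf r^*$ meets the upper bound. For exponential service, $c$ and $C$ depend on $\kappa$ alone.*

The support condition holds whenever $Y$ has unbounded support. With feedback and $\epsilon>0$, it holds for every service law.

**Proof.** We have $1/\kappa\le R\bar J\le1$ and $\operatorname{Var}J\le\gamma\bar J^2$. Summed over $k$, the two bounds in (7) are at most
$$\tfrac12\kappa(\gamma+\kappa)\,\sigma^2\bar JK\qquad\text{and}\qquad2\gamma\kappa\,\sigma^2\bar J\frac{1-\eta}{(1-\rho)^2}.$$
This proves the upper bound. Below, $c$ denotes positive constants with the stated dependence, which may change from line to line.

*The periods are comparable.* For $p=0,1,2$, the probability weights proportional to $j^pq_j$ have mean at most $3/(1-\eta)$, by (1). Jensen's inequality gives
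$$\sum_jj^pq_je^{-jx}\ge(1-\eta)^{1-p}e^{-3x/(1-\eta)},\qquad x\ge0.\tag{15}$$
Since $y^2e^{-y}/2\le\chi(y)\le y^2/2$ for $y\ge0$, it follows that
$$\frac{x^2e^{-3x/(1-\eta)}}{2(1-\eta)}\le\psi(x)\le\frac{x^2}{1-\eta}.\tag{16}$$
Regularity gives $a_k\le\kappa R\le\kappa\mu$, so $\phi_k\ge e^{-a_k/\mu}\ge e^{-\kappa}$. Substituting (16) into $\nu=b_k\psi(a_kT_k)$ yields
$$\tfrac12e^{-4\kappa}\sigma^2T_k^2\le(1-\eta)\nu\le\kappa\sigma^2T_k^2.\tag{17}$$
Thus $T_k\le C_1T_{\min}$ with $C_1=\sqrt{2\kappa}\,e^{2\kappa}$, and
$$RT_{\min}=\sum_k\frac{T_{\min}}{T_k}\ge1+\frac{K-1}{C_1}\ge\frac K{C_1}.$$

*The shortfall is large.* Fix $j$ and let
$$\ell=\min\Big\{jRT_{\min},\frac2{(1-\rho)^2}\Big\},\qquad n=\max\big\{1,\lfloor\ell-\sqrt\ell/2\rfloor\big\}.$$
Since $\ell\ge1+1/C_1$, we have $\ell-1\ge\ell/(C_1+1)$. Hence
$$\frac{\sqrt\ell}{C_1+1}\le\ell-n\le\frac32\sqrt\ell,\qquad\ell\le4n .$$
Also $\ell/\rho-\ell\le\kappa\ell(1-\rho)\le\kappa\sqrt{2\ell}$. Together these give $\ell/\rho\le n+6\kappa\sqrt n$. Now put
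$$p_0=\inf_{i\ge1}\ \mathbb P\Big(\frac{J_1+\dots+J_i}{\bar J}\ge i+6\kappa\sqrt i\Big).$$
Each of these probabilities is positive because the support is unbounded. They have a positive limit by the central limit theorem, so $p_0>0$.

Take $L=\ell/R=\ell\bar J/\rho$, which is at most $jT_{\min}$. The event $N(L)\le n$ is the event $J_1+\dots+J_n\ge L$, so it has probability at least $p_0$. Therefore $h_j\ge p_0(\ell-n)$, and
$$h_j^2\ge c\min\Big\{jK,\frac1{(1-\rho)^2}\Big\}\ge c\,Q\min\Big\{j,\frac1{1-\eta}\Big\}\ge c\,Q\,je^{-j(1-\eta)}.$$

Finally, $\xi\le\kappa(1-\eta)$, $w\ge e^{-\kappa}\sigma^2$ and $1/R\ge\bar J$. Theorem 2, followed by (15) with $p=1$, gives
$$\beta^*-\beta^\circ\ge c\,\sigma^2\bar JQ\sum_jjq_je^{-j(2\kappa+1)(1-\eta)}\ge c\,\sigma^2\bar JQ .$$
For exponential service, $J/\bar J$ is a unit exponential for every $\mu$ and $\epsilon$. ∎

**Remark 3.** Let $K\ge2$ and $\rho\ge1/\kappa$. Identical processes have $T_k=K/R$, so they are $\kappa$-regular exactly when $2\theta K\le\kappa(1-\epsilon)f$. Unequal processes with $\sigma^2\le\sigma_k^2\le\kappa\sigma^2$ are $\kappa$-regular whenever
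$$\theta_k\le\frac{(1-\epsilon)f}{22\sqrt\kappa\,K}\quad\text{for all }k.$$
Indeed, some period is at most $K/R$, so (16) gives $\nu\le\kappa\sigma^2K^2/((1-\eta)R^2)$. If $r_k^*=0$ or $a_kT_k>1-\eta$, then (16) and $\phi_k\ge e^{-1}$ give
$$\nu\ge b_k\psi(1-\eta)\ge\frac{e^{-4}\sigma^2(1-\eta)}{2a_k^2}.$$
These two bounds contradict the assumption on $\theta_k$, because $(1-\eta)R=(1-\epsilon)f$ and $\sqrt2e^2<11$.

The remainder in Theorem 3 is small relative to $\beta^\circ$. Jensen's inequality in (4), followed by (5), gives $m_k(r)\ge c_k\omega(y)/y\ge c_ky/(2+y)$ for $y=a_k/((1-\eta)r)$. In a regular system $y\le\kappa$ at $r=r_k^*$, and $\sum_kT_k\ge K^2/R$. Hence $\beta^\circ\ge\sigma^2\bar JK^2/(2+\kappa)$, and the relative error of the better policy is $O(Q/K^2)$.

## 6. Comparison With MAF and RR Scheduling

Under MAF with feedback, and under RR without it, the marked samples visit the processes cyclically. Call a policy *once-per-cycle* if it runs jobs in the order $1,\dots,K$ and waits only before the job of process $1$. The wait may be any causal function of the past. This class contains the policies of [1].

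**Theorem 4.** *(a) Every feasible MAF or RR policy has sum MSE at least $\sum_km_k(R/K)$. For every $K$ and $\epsilon$, there are systems with exponential service in which this exceeds $\beta^*$ by any prescribed factor less than $K$.*

*(b) Suppose that the processes are identical and that the assumptions of Theorem 3 hold. Then every feasible once-per-cycle policy has sum MSE at least*
$$\beta^\circ+c\,(1-\eta)\sigma^2\bar JK,$$
*where $c>0$ depends only on $\kappa$ and the law of $J/\bar J$.*

**Proof.** (a) The counts $n_k$ differ by at most one, so $\hat r_k\le R/K+o(1)$. Lemma 2 at $r=R/K$ gives the bound. For $r>0$, expanding (4) with the help of (1) gives
$$\lim_{\theta_k\to0}m_k(r)=\sigma_k^2\Big(\frac1\mu+\frac{1+\eta}{2(1-\eta)r}\Big).\tag{18}$$
Bound $\beta^*$ from above by the clock policy with $r_k$ proportional to $\sigma_k$. Let all $\theta_k\to0$, and then let $\mu\to\infty$ with $f_{\max}$ fixed. The remainder in (7) vanishes. The lower limit of $\sum_km_k(R/K)/\beta^*$ is therefore at least $K\sum_k\sigma_k^2/(\sum_k\sigma_k)^2$. This tends to $K$ as $\sigma_2,\dots,\sigma_K\to0$.

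(b) Here $T=K/R$. Let $n$ be the number of cycles started by time $H$, and let $\hat r=\mathbb E[n]/H$. Then $n_k\le n\le n_k+1$.

Fix $k$ and $j$. The instant $t_i^{[k]}$ is the start of cycle $i$ plus an offset $\Omega_i$. This offset consists of $k-1$ jobs and the part of job $k$ before its marked sample. It is independent of the history at the start of the cycle. For any constant $z$, the inequality $e^x\ge1+x$ gives
$$\mathbb E\,\omega\big(a(z+\Omega_i)\big)\ge\log\mathbb Ee^{-a(\Omega_i-\mathbb E\Omega_i)}\ge(k-1)\lambda,\qquad\lambda:=\log\mathbb Ee^{-a(J-\bar J)}.$$
Conditioning at the start of each cycle, we obtain
$$\mathbb E\sum_{i=1}^n\omega\big(a(t_i-t_{i-j}-jT)\big)\ge(k-1)\lambda\,\mathbb E[n].$$
Truncation at $H$ affects only the term $i=n$. Since $\omega'\le1$, it lowers that term by at most $a\Omega_n$. By Wald's identity, the mean of this loss is at most $a(\mathbb E[n]\,\mathbb E\Omega_1^2)^{1/2}=o(H)$. Summing (6) over $k$ now gives
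$$\sum_k\mathtt{mse}^{[k]}_H\ge\beta^\circ+\nu(R-K\hat r)+K\hat rF-o(1),\qquad F=\frac{b\lambda(K-1)}2\sum_jq_je^{-jaT}.$$
Since $0\le K\hat r\le R+o(1)$, the sum MSE is at least $\beta^\circ+R\min\{\nu,F\}$.

By (17), $R\nu\ge c\sigma^2\bar JK^2$. To bound $F$, consider $y^{-2}\log\mathbb Ee^{-y(J/\bar J-1)}$. It is continuous and positive on $(0,\kappa]$, with limit $\operatorname{Var}(J/\bar J)/2>0$ at zero. As $a\bar J\le\kappa$, we get $\lambda\ge c(a\bar J)^2$. Finally, (15) with $p=0$ and $R\bar J\ge1/\kappa$ give $RF\ge c(1-\eta)\sigma^2\bar JK$. ∎

**Remark 4.** For identical processes, the clock policy also serves the processes cyclically, but it spreads its waiting over the cycle. Under the assumptions of Theorem 4(b), it is strictly better than every once-per-cycle policy when $K(1-\rho)^2$ is large enough. Thus grouping the waits, as in [1, Lemmas 1 and 2], can increase the MSE.

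The value formula of [1] also needs correction. For $\epsilon=0$, it uses the gap $\Gamma=\max\{\tau,\tilde Y\}$ for every process, where $\tau$ is the threshold and $\tilde Y$ is a sum of $K$ service times. This is right for process $1$. The gap of process $k$, however, contains $k-1$ service times drawn after the wait was chosen.

To see the effect, take identical processes, exponential service, fixed $\sigma$, $\mu$ and $\rho<1$, and $\theta=f/(2K)$. Choose $\tau$ so that $\mathbb E\Gamma=K/f$. By Taylor's theorem, the optimal value stated in [1] is at most $\beta^\circ+\sigma^2f\operatorname{Var}(\Gamma)/2$. For large $K$, Chernoff's bound gives $\tau\ge(K/f+K/\mu)/2$ and
$$\operatorname{Var}\Gamma\le\mathbb E\big[((\tilde Y-\tau)^+)^2\big]\to0.$$
Theorem 3, on the other hand, keeps $\beta^*-\beta^\circ$ bounded away from zero. So for large $K$, no feasible policy attains the stated value.

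## 7. Numerical Results

We evaluate the closed-form bounds in the limit $\theta_k\to0$. By (18), the optimal rates are then proportional to $\sigma_k$, and
$$\beta^\circ=\frac1\mu\sum_k\sigma_k^2+\frac{1+\eta}{2(1-\epsilon)f}\Big(\sum_k\sigma_k\Big)^2 .$$
Take ten processes with $\sigma_k=10$ and ninety with $\sigma_k=1$. Service is exponential with $\mu=1$, and we set $f_{\max}=0.5$ and $\epsilon=0.2$.

| Bound on the sum MSE | With feedback | Without feedback |
|---|---|---|
| Lower bound $\beta^\circ$, all policies | 46,215 | 55,240 |
| Upper bound (7), clock policy | 46,481 | 55,410 |
| Lower bound, MAF or RR with any waiting | 137,340 | 164,590 |

In this example the clock policy is within $0.6\%$ of the optimum in both settings. Every MAF or RR policy has more than $2.9$ times the optimal sum MSE.

## 8. Conclusion

We treated scheduling and sampling jointly for $K$ OU processes over an erasure channel, allowing every causal signal-independent policy and any service law with a finite third moment. A water-filling allocation gives the minimum sum MSE up to an explicit remainder. For regular systems whose job durations have unbounded support, we determined the order of the optimal remainder. With exponential service this order is uniform in the number of processes, the erasure probability and the load.

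The sharp constant in Theorem 3 remains open, as does the order of the remainder when volatilities are widely spread. Signal-dependent sampling is a further direction.
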